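\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathcal{E}}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\aff}{aff}
\DeclareMathOperator{\ri}{ri}

\title{Global Error Bounds for Convex Polynomial Inclusions:\\ The Exact Range of Degrees and Dimensions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study global error bounds for the inclusion $h(x)\in K$, where $K$ is a polyhedral cone and $h$ is a $K$-concave polynomial map of degree at most $d$ in $n$ variables. For $d=2$, the Abadie constraint qualification is known to be equivalent to a global error bound. An example of Shironin shows that this fails for $n=4$ and $d=16$. We determine exactly when the equivalence holds: for even $d$, it holds for all such inclusions if and only if $d\le 10$, or $n\le 3$, or $n=4$ and $d\le 14$. In this range, every feasible inclusion also has a global H\"older error bound, with no constraint qualification and no condition at infinity. Outside it, there is a strictly feasible system of two inequalities for which the residual tends to zero along a sequence whose distance to the solution set tends to infinity.
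\end{abstract}

\section{Introduction}

Let $K\subset\R^l$ be a closed convex cone. A differentiable map $h:\R^n\to\R^l$ is $K$-concave if $\langle a,h(\cdot)\rangle$ is convex for every $a$ in the polar cone of $K$. For such a map, consider the inclusion
\begin{equation}\label{incl}
h(x)\in K,
\end{equation}
and suppose that its solution set $S$ is nonempty. The inclusion has a \emph{global error bound} if $\dist(x,S)\le C\dist(h(x),K)$ for some constant $C$ and all $x\in\R^n$. It has a \emph{local error bound} at $\bar x\in S$ if such an inequality holds near $\bar x$. The \emph{Abadie constraint qualification} (ACQ) holds at $x\in S$ if $N_S(x)=h'(x)^*[N_K(h(x))]$, where $N$ denotes the normal cone. We write ACQ($S$) when it holds at every point of $S$. This condition is necessary for a global error bound \cite[Theorem 2]{BD}.

When $K$ is polyhedral, a local error bound is equivalent to the ACQ near the reference point \cite{WLi,BD}. Huy, Hung, Tuyen and Tuan \cite{HHTT} proved the same for smooth cones, and they classified the affine inclusions over smooth cones that have a global error bound. They also observed that ACQ($S$) does not give a global error bound for nonlinear maps, even if $K=\R^2_+$ and $h$ is polynomial. Their example has four variables and degree $16$. This raises the question of where the passage from local to global first breaks down.

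For nonpolyhedral cones it can break down already for affine maps \cite[Section 5]{HHTT}, so the question concerns polyhedral cones. If $K=\{z:\langle a_i,z\rangle\le0,\ i=1,\dots,m\}$, then \eqref{incl} is the system
\begin{equation}\label{sys}
f_i(x)\le0,\qquad i=1,\dots,m,
\end{equation}
with convex $f_i=\langle a_i,h\rangle$. By Hoffman's theorem \cite{Hof}, $\dist(h(x),K)$ lies between two positive multiples of the residual
\[
r(x):=\max\{0,f_1(x),\dots,f_m(x)\}.
\]
The ACQ at $x$ says that $N_S(x)$ is generated by the gradients of the active constraints. The Slater condition, that $f_i(\hat x)<0$ for some $\hat x$ and all $i$, implies ACQ($S$). We say that \eqref{sys} has a \emph{global H\"older error bound} with exponent $\gamma\in(0,1]$ if
\begin{equation}\label{holder}
\dist(x,S)\le C\big(r(x)+r(x)^\gamma\big)\qquad\forall x\in\R^n.
\end{equation}

Affine systems always have a global error bound \cite{Hof}. For quadratic systems the following is known.

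\begin{theorem}\label{quadratic}
Let $f_1,\dots,f_m$ be convex polynomials of degree at most $2$.

{\rm(i) (Luo and Luo \cite{LL})} The Slater condition implies a global error bound.

{\rm(ii) (Wang and Pang \cite{WP})} A global H\"older error bound always holds.

{\rm(iii) (W. Li \cite[Theorem 4.2]{WLi})} A global error bound holds if and only if {\rm ACQ(}$S${\rm)} holds.
\end{theorem}

In higher degree, the available results restrict either the number of nonlinear constraints or the behavior at infinity. Yang \cite{Yang} and G. Li \cite{GLi10,GLi13} treated a single convex polynomial, possibly restricted to a polyhedron. Under the Slater condition, a global error bound holds if $S$ is bounded \cite{Rob} or if an asymptotic qualification condition is satisfied \cite{Man}. The result closest to ours is that of Ngai \cite{Ngai}, who extended Theorem \ref{quadratic}(iii) to convex polynomial systems satisfying an asymptotic qualification condition. Some restriction is needed because of Shironin's example \cite{Shi}, reproduced in \cite[Example 4.1]{GLi10}; see also \cite{BK}. This is the example used in \cite{HHTT}.\footnote{We know \cite{Shi} only through later accounts. Some low-degree or low-dimensional cases of the qualitative property in Theorem \ref{main}(v) may be contained in the Russian literature on Hausdorff continuity.}

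The purpose of this paper is to find all degrees and dimensions in which Theorem \ref{quadratic} remains true as stated. The results are as follows.

\medskip
$\bullet$ Each of the three statements of Theorem \ref{quadratic} holds for all convex polynomial systems up to the degree shown below, and each fails at the next even degree (Theorem \ref{main}). The number of constraints is arbitrary.
\begin{center}
\begin{tabular}{c|ccc}
number of variables & $n\le3$ & $n=4$ & $n\ge5$\\ \hline
largest degree & no limit & $14$ & $10$
\end{tabular}
\end{center}
Thus Shironin's example has the smallest possible dimension, and the smallest possible degree in that dimension. We construct a counterexample of degree $12$ in five variables.

\medskip
$\bullet$ In every degree, we reduce the question to a property of individual polynomials, which we call being \emph{balanced}. For a system of balanced polynomials, an error bound near one solution extends to the whole space with the same exponent, and the ACQ at one point suffices for a global error bound (Theorem \ref{systems}). Conversely, every convex polynomial that is not balanced produces a system that satisfies ACQ($S$) and has no global error bound.

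\medskip
Section 2 collects notation and standard facts. Section 3 describes the monomials of a convex polynomial and characterizes balanced polynomials. Section 4 proves the error bounds for balanced systems. Section 5 determines the degrees and dimensions, and Section 6 concludes.

\section{Preliminaries}

We write $P_W$ for the orthogonal projection onto a linear subspace $W$, $[t]_+$ for $\max\{t,0\}$, and $\partial_i$ for $\partial/\partial x_i$. The letter $C$ denotes a positive constant that may change from line to line. A monomial $x^\alpha$ is identified with its exponent $\alpha$, so convex combinations of monomials mean convex combinations of exponents. A monomial is \emph{even} if all $\alpha_i$ are even. It \emph{occurs} in a polynomial if its coefficient is nonzero. The \emph{Newton polytope} of a polynomial is the convex hull of the monomials that occur in it.

We use three standard facts.

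\medskip
(F1) Let $M$ be an affine subspace parallel to $W$, and let $g_1,\dots,g_m$ be differentiable convex functions that are all negative at some common point of $M$. If $x'$ is the projection of $x$ onto $\{u\in M:g_i(u)\le0\ \forall i\}$, then
\[
x-x'=\sum_i\lambda_i\nabla g_i(x')+\nu,\qquad \lambda_i\ge0,\quad\lambda_ig_i(x')=0,\quad\nu\in W^\perp;
\]
see \cite[Theorems 28.2 and 28.3]{Roc}.

\medskip
(F2) If the $f_i$ are polynomials, then on each closed ball $\dist(x,S)\le Cr(x)^\gamma$ for some $C$ and $\gamma\in(0,1]$. This is the \L ojasiewicz inequality \cite[Corollary 2.6.7]{BCR}.

\medskip
(F3) The vertices of the Newton polytope of a nonnegative polynomial are even. If $0\le q\le q'$ on $\R^n$, then the Newton polytope of $q$ is contained in that of $q'$. Both statements follow by evaluating along curves $x_i=\pm t^{\omega_i}$; see \cite{Rez}.

\medskip
We analyze sequences by separating their scales. Expansions of this kind are the basis of the theory in \cite{DST}.

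\begin{definition}
A sequence $(x^k)$ in $\R^n$ is \emph{graded} if there are an orthonormal basis $e_1,\dots,e_n$ and integers $0\le\sigma\le s\le n$ such that
\[
x^k=\sum_{i=1}^sz_i^ke_i,\qquad z_1^k\ge\dots\ge z_s^k>0,\qquad z_{i+1}^k/z_i^k\to0\quad(i<s),
\]
where $z_i^k\to\infty$ for $i\le\sigma$ and $z_i^k$ converges for $\sigma<i\le s$. We put $V:=\operatorname{span}\{e_1,\dots,e_\sigma\}$ and $\bar y:=\lim(x^k-P_Vx^k)$. A vector $g$ is \emph{lexicographically positive} if the numbers $\langle g,e_1\rangle,\dots,\langle g,e_\sigma\rangle$ are not all zero and the first nonzero one is positive.
\end{definition}

A sum of lexicographically positive vectors is lexicographically positive, so it is not orthogonal to $V$. Also, a linear map that is bounded along $(x^k)$ vanishes on $V$, as one sees by dividing successively by $z_1^k,\dots,z_\sigma^k$. We often omit the index $k$. The symbols $O$ and $o$ refer to $k\to\infty$.

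\begin{lemma}\label{graded}
Every sequence in a linear subspace $W$ has a graded subsequence with $e_1,\dots,e_s\in W$.
\end{lemma}

\begin{proof}
If $x^k=0$ infinitely often, take $s=0$. Otherwise, pass to a subsequence with $x^k/\|x^k\|\to e_1$ and with $z_1^k:=\langle x^k,e_1\rangle>0$ convergent in $[0,\infty]$. The remainder $x^k-z_1^ke_1$ is $o(z_1^k)$ and lies in $W\cap e_1^\perp$. Induction on $\dim W$ finishes the proof.
\end{proof}

\section{Properties of Convex Polynomials}

In this section, $p$ is a convex polynomial on $\R^n$, written in the coordinates of an arbitrary orthonormal basis $e_1,\dots,e_n$. Let $\E$ be the set of nonconstant even monomials that occur in $p$. For a nonempty set $J$ of variables, let $\E_J$ consist of the members of $\E$ that contain exactly one variable from $J$. Let $d_i$ be the degree of $\tau\mapsto p(\tau e_i)$, with $d_i=0$ if this function is constant. By convexity, $d_i$ is even or equal to $1$.

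All our restrictions on the monomials of $p$ come from the next lemma.

\begin{lemma}\label{newton}
If $x^\beta$ occurs in $p$ and has total degree at least $2$ in the variables of $J$, then $x^\beta$ is a convex combination of members of $\E_J$.
\end{lemma}

\begin{proof}
Let $q$ be the sum of the terms of $p$ of degree at least $2$ in the variables $x_J$. For fixed values of the other variables, $q$ is convex in $x_J$ and vanishes with its gradient at $x_J=0$. Hence $q\ge0$. For $j\in J$, obtain $q_j$ from $q$ by replacing $x_j$ with $|J|x_j$ and the other variables of $J$ with $0$. Convexity gives $0\le q\le|J|^{-1}\sum_jq_j$. Each $q_j$ is nonnegative, so the vertices of its Newton polytope belong to $\E_J$. The claim follows from (F3).
\end{proof}

Only variables of $x^\beta$ can appear in the monomials that have a positive coefficient in such a combination. Taking $J$ to be the set of all variables gives the following corollary. A local counterpart is familiar for convex functions of finite type \cite{Sch}.

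\begin{corollary}\label{weights}
Every monomial $x^\beta$ of degree at least $2$ that occurs in $p$ contains only variables with $d_i\ge2$, and
\begin{equation}\label{simplex}
\sum_{i:\,\beta_i>0}\beta_i/d_i\le1.
\end{equation}
In particular, $\partial_ip$ is constant if $d_i\le1$.
\end{corollary}

\begin{lemma}\label{flat}
If $p$ and $\nabla p$ are bounded along a graded sequence, then $p$ is invariant under translations by $V$.
\end{lemma}

\begin{proof}
Suppose that $j\le\sigma$ is the first index with $\partial_jp\not\equiv0$. Then $p$ and $\nabla p$ are also bounded along $\tilde x:=\sum_{i\ge j}z_ie_i$. For fixed $\tau\ge0$ and large $k$,
\[
p(\tau\tilde x/z_j)\le(1-\tau/z_j)p(0)+(\tau/z_j)p(\tilde x).
\]
In the limit, $p(\tau e_j)\le p(0)$. Therefore $d_j\le1$, and $\partial_jp$ is a constant $c<0$. It follows that
\[
p(\tilde x)-p(0)\le\langle\nabla p(\tilde x),\tilde x\rangle=cz_j+o(z_j)\to-\infty,
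\]
a contradiction.
\end{proof}

We now introduce the property that governs global error bounds.

\begin{definition}
A convex polynomial $p$ is \emph{balanced} if, for every affine subspace $M$ with parallel linear subspace $W$, there is a constant $C$ such that
\begin{equation}\label{bal}
\|\nabla p(x)\|\le C\big(1+\|P_W\nabla p(x)\|\big)\qquad\forall x\in M.
\end{equation}
\end{definition}

\begin{proposition}\label{equiv}
The following statements are equivalent:

{\rm(i)} $p$ is balanced;

{\rm(ii)} for every affine subspace $M$, the set $\Sigma:=\{(x,t):x\in M,\ p(x)\le t\}$ satisfies
\[
\dist((x,t),\Sigma)\le C\big(\dist(x,M)+[p(x)-t]_+\big)\qquad\forall(x,t)\in\R^n\times\R
\]
for some constant $C$;

{\rm(iii)} along every graded sequence with $\|\nabla p(x^k)\|\to\infty$, each cluster point $g$ of the sequence $\nabla p(x^k)/\|\nabla p(x^k)\|$ is lexicographically positive.
\end{proposition}

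\begin{proof}
(i)$\Rightarrow$(ii). Let $(x',t')$ be the projection of $(x,t)$ onto $\Sigma$, and let $\delta$ be the distance between these points. By (F1),
\[
x-x'=\lambda\nabla p(x')+\nu,\qquad t-t'=-\lambda,\qquad\lambda(p(x')-t')=0,
\]
with $\lambda\ge0$ and $\nu\in W^\perp$. Hence $\lambda\le\delta$ and $\lambda\|P_W\nabla p(x')\|\le\delta$. By \eqref{bal}, $\|\nu\|\le C\delta$. Convexity now gives
\[
\delta^2=\lambda\big(\langle\nabla p(x'),x-x'\rangle-t+t'\big)+\langle\nu,x-x'\rangle\le\delta[p(x)-t]_++C\delta\dist(x,M).
\]

(ii)$\Rightarrow$(iii). Pass to a subsequence along which the normalized gradients tend to $g$. For a fixed $M$, applying (ii) at $(x,p(x))$ yields $x'\in M$ with
\begin{equation}\label{move}
\|x'-x\|\le C\dist(x,M),\qquad\langle\nabla p(x),x'-x\rangle\le p(x')-p(x)\le C\dist(x,M).
\end{equation}
Suppose that $j\le\sigma$ and that $g$ is orthogonal to $M:=\operatorname{span}\{e_1,\dots,e_{j-1}\}$. Then $\dist(x,M)/z_j\to1$. Along a subsequence, $(x-x')/z_j\to e_j+w$ with $w\in M$. Dividing the second inequality in \eqref{move} by $z_j\|\nabla p(x)\|$ gives $\langle g,e_j\rangle\ge0$.

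It remains to exclude $g\perp V$. In that case take $M:=\bar y+g+V$. Now $\dist(x,M)$ is bounded, and along a subsequence $x'-x\to g+w$ with $w\in V$. Dividing by $\|\nabla p(x)\|$ gives $\|g\|^2\le0$, which is false.

(iii)$\Rightarrow$(i). If \eqref{bal} fails, there is a graded sequence in $M$ with $\|\nabla p(x^k)\|\to\infty$ and with a cluster point $g\in W^\perp$. Since $P_{W^\perp}x^k$ is constant, $V\subset W$. So $g\perp V$, contrary to (iii).
\end{proof}

\begin{corollary}\label{closure}
The class of balanced polynomials is closed under sums and under affine substitutions $x\mapsto Ax+a$. It contains all affine functions and all convex homogeneous polynomials.
\end{corollary}

\begin{proof}
For a sum $p_1+p_2$, we check Proposition \ref{equiv}(iii). Divide both gradients by the larger of their norms and pass to a subsequence. Each limit is zero or lexicographically positive, and not both are zero. So their sum is lexicographically positive.

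For a substitution, the linear maps $P_WA^*$ and $P_{AW}$ have the same kernel. Hence $\|P_{AW}g\|\le C\|P_WA^*g\|$ for all $g$, and \eqref{bal} for $p$ on $AM+a$ gives \eqref{bal} for $p(A\cdot{}+a)$ on $M$.

Affine functions are clearly balanced. A convex form of degree at least $2$ is nonnegative and its zeros form a subspace. By Corollary \ref{weights}, it is a positive definite form $q$ composed with a projection. For $q$, the vector $g$ in Proposition \ref{equiv}(iii) is a positive multiple of $\nabla q(e_1)$, and $\langle\nabla q(e_1),e_1\rangle>0$.
\end{proof}

\section{Global Error Bounds for Balanced Systems}

The key estimate says that the gradients of active balanced constraints cannot cancel one another, even at infinity. For quadratic functions it is related to the uniform boundedness of scaled projections \cite{Ste}.

\begin{lemma}\label{multipliers}
Let $W$ be a linear subspace, let $f_1,\dots,f_m$ be convex polynomials with $f_i(0)<0$, and put $D:=\{x\in W:f_i(x)\le0\ \forall i\}$. Assume that every $f_i$ is balanced or that $D$ is bounded. Then there is a constant $C$ such that
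\begin{equation}\label{mult}
\sum_i\lambda_i\big(1+\|\nabla f_i(x)\|\big)+\|\nu\|\le C\Big\|\sum_i\lambda_i\nabla f_i(x)+\nu\Big\|
\end{equation}
whenever $x\in D$, $\nu\in W^\perp$, $\lambda_i\ge0$ and $\lambda_if_i(x)=0$ for all $i$.
\end{lemma}

\begin{proof}
Otherwise there are $x^k,\lambda^k,\nu^k$ for which the left side of \eqref{mult} equals $1$ and the norm on the right tends to $0$. By Lemma \ref{graded}, we may assume that $(x^k)$ is graded, with $V\subset W$ and $\bar y\in W$. We may also assume that
\[
\lambda_i^k\to\bar\lambda_i,\qquad\lambda_i^k\nabla f_i(x^k)\to g_i,\qquad\nu^k\to\bar\nu.
\]
Then
\begin{equation}\label{limit}
\sum_ig_i+\bar\nu=0,\qquad\sum_i(\bar\lambda_i+\|g_i\|)+\|\bar\nu\|=1.
\end{equation}

If $\bar\lambda_i>0$, then $f_i(x^k)=0$ for large $k$ and $\nabla f_i(x^k)$ is bounded. By Lemma \ref{flat}, $f_i$ is invariant under $V$. Therefore $f_i(\bar y)=0$ and $g_i=\bar\lambda_i\nabla f_i(\bar y)\perp V$.

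If $\bar\lambda_i=0$ and $g_i\ne0$, then $\|\nabla f_i(x^k)\|\to\infty$. In this case $D$ is unbounded, so $f_i$ is balanced and $g_i$ is lexicographically positive by Proposition \ref{equiv}. By \eqref{limit} and the previous paragraph, the sum of these $g_i$ is orthogonal to $V$. Hence there are no such indices.

We conclude that $\sum_i\bar\lambda_i\nabla f_i(\bar y)+\bar\nu=0$. Take the inner product with $\bar y\in W$. If $\bar\lambda_i>0$, then $\langle\nabla f_i(\bar y),\bar y\rangle\ge f_i(\bar y)-f_i(0)>0$. So all $\bar\lambda_i$ vanish, and then so do all $g_i$ and $\bar\nu$. This contradicts \eqref{limit}.
\end{proof}

We can now prove the main result of this section. As in \cite{WP}, the constraints that vanish on all of $S$ are treated separately.

\begin{theorem}\label{systems}
Let \eqref{sys} be a feasible system of convex polynomial inequalities. Assume that every $f_i$ is balanced or that $S$ is bounded. Then the following hold:

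{\rm(i)} There is a constant $C$ such that $\dist(x,S)\le C\big(\dist(x,\aff S)+r(x)\big)$ for all $x\in\R^n$.

{\rm(ii)} If $\gamma\in(0,1]$ and $\dist(x,S)\le Cr(x)^\gamma$ near some point of $S$, then \eqref{holder} holds with the same $\gamma$. In particular, the system has a global H\"older error bound.

{\rm(iii)} A global error bound, {\rm ACQ(}$S${\rm)}, and the {\rm ACQ} at a single point of $S$ are equivalent.
\end{theorem}

\begin{proof}
Let $I$ be the set of indices $i$ such that $f_i$ vanishes on $S$. A convex function that attains its maximum over $S$ at a point of the relative interior $\ri S$ is constant on $S$. So $f_i<0$ on $\ri S$ for $i\notin I$. Move any point of $\ri S$ to the origin and put $W:=\aff S$. For $i\in I$, the polynomial $f_i$ vanishes on $W$, and by Corollary \ref{weights} it is invariant under $W$. Thus
\[
S=\{x\in W:f_i(x)\le0\ \ \forall i\notin I\}.
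\]

(i) Let $x'$ be the projection of $x$ onto $S$ and put $\delta:=\|x-x'\|$. Write $x-x'=\sum_{i\notin I}\lambda_i\nabla f_i(x')+\nu$ as in (F1). By convexity and Lemma \ref{multipliers},
\begin{equation}\label{proj}
\delta^2=\sum_{i\notin I}\lambda_i\langle\nabla f_i(x'),x-x'\rangle+\langle\nu,x-x'\rangle\le C\delta\big(r(x)+\dist(x,W)\big).
\end{equation}

(ii) Since $\ri S$ is dense in $S$, we may choose the origin so that the local estimate holds around it. The function $r_I:=\max(\{0\}\cup\{f_i:i\in I\})$ is convex, is invariant under $W$, and coincides with $r$ near $0$. So there is $\rho>0$ such that $\|x\|\le Cr_I(x)^\gamma$ for all $x\in W^\perp$ with $\|x\|\le\rho$. For $x\in W^\perp$ with $\|x\|>\rho$, convexity gives
\[
r_I(x)\ge\frac{\|x\|}{\rho}\,r_I\Big(\frac{\rho x}{\|x\|}\Big)\ge\frac{\|x\|}{\rho}\Big(\frac\rho C\Big)^{1/\gamma}.
\]
By invariance, $\dist(x,W)\le C(r_I(x)+r_I(x)^\gamma)$ on $\R^n$. Now use (i). The last assertion follows from (F2).

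(iii) A global error bound implies ACQ($S$) by \cite[Theorem 2]{BD}. Suppose that the ACQ holds at some $\bar x\in S$. Each $a\in W^\perp$ belongs to $N_S(\bar x)$, so $a=\sum_i\mu_i\nabla f_i(\bar x)$ with $\mu_i\ge0$ and $\mu_if_i(\bar x)=0$. Hence $\langle a,x\rangle=\langle a,x-\bar x\rangle\le\sum_i\mu_if_i(x)$ for all $x$. Applying this to the vectors of an orthonormal basis of $W^\perp$ and their negatives gives $\dist(x,W)\le Cr(x)$. Now use (i).
\end{proof}

\begin{remark}
The class of balanced polynomials cannot be enlarged in Theorem \ref{systems}. Indeed, the system $p(x)-t\le0$, $x\in M$, with $M$ described by affine inequalities, satisfies the ACQ at every solution by (F1). By Proposition \ref{equiv}, it has a global error bound for every $M$ only if $p$ is balanced.

On the other hand, Corollary \ref{closure} shows that the theorem applies in every degree when each $f_i$ is an affine function plus a sum of terms $q(Ax+a)$ with $q$ a convex form. The functions $\|Ax+a\|_{2j}^{2j}$ are examples.
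\end{remark}

\begin{remark}
Put $S_i:=\{x:f_i(x)\le0\}$. The $i$th term in \eqref{proj} is also at most $\lambda_i\|\nabla f_i(x')\|\dist(x,S_i)$. So a balanced system that satisfies the Slater condition also obeys $\dist(x,S)\le C\max_i\dist(x,S_i)$ on all of $\R^n$.
\end{remark}

\section{The Exact Range of Degrees and Dimensions}

We first show that convex polynomials of low degree, or in few variables, are balanced. We then give the counterexamples and the classification.

Suppose that \eqref{bal} fails for $p$. After a translation, $M$ is a linear subspace. By Lemma \ref{graded} and an orthogonal change of coordinates, there is a graded sequence $z=(z_1,\dots,z_s,0,\dots,0)$ with $z_1\to\infty$ such that $\|\nabla p(z)\|/G\to\infty$, where
\[
G:=1+\max_{j\le s}|\partial_jp(z)|.
\]
To prove that all convex polynomials of a given degree and dimension are balanced, it therefore suffices to show that every graded sequence of this form has a subsequence with
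\begin{equation}\label{goal}
\|\nabla p(z)\|=O(G).
\end{equation}

We keep the notation $\E$, $\E_J$, $d_i$ of Section 3, and we compare both sides of \eqref{goal} with
\[
T:=\max\big(\{1\}\cup\{z^{\alpha-e_j}:\alpha\in\E,\ \alpha_j>0\}\big).
\]
The pure powers show that
\[
T\ge T_0:=\max\big(\{1\}\cup\{z_i^{d_i-1}:d_i\ge2\}\big).
\]
For $i\le s$, put $z^{(i)}:=(z_1,\dots,z_i,0,\dots,0)$, with $z^{(0)}=0$, and let
\[
H_i:=\partial_ip(z^{(i)})-\partial_ip(z^{(i-1)})\ge0,\qquad\varphi_i(\tau):=p(z^{(i-1)}+\tau e_i)=\sum_\kappa c_{i,\kappa}\tau^\kappa.
\]
By convexity, $H_i=\int_0^1|z_i\varphi_i''(z_i\theta)|\,d\theta$. All norms on a space of polynomials of bounded degree are equivalent, so
\begin{equation}\label{coef}
|c_{i,\kappa}|\,z_i^{\kappa-1}=O(H_i)\qquad(\kappa\ge2).
\end{equation}
If $d_i\ge2$, then $c_{i,d_i}$ is a positive constant by \eqref{simplex}. Hence
\begin{equation}\label{T0}
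T_0=O\big(1+\max_iH_i\big).
\end{equation}

We consider two conditions. In the first, $i\le s$ and $i<j\le n$.

\medskip
\noindent$A(i,j)$:\quad either $d_i\le1$, or $z_iz^\beta=O(T)$ for every monomial $x^\beta$ in $x_1,\dots,x_i$ with $x_j^2x^\beta\in\E$.

\smallskip
\noindent$B$:\quad $T=O(1+\max_iH_i)$.

\begin{lemma}\label{criterion}
{\rm(i)} If $A(i,j)$ holds for all $i\le s$ and $i<j\le n$, then $\|\nabla p(z)\|=O(T)$.

{\rm(ii)} If $B$ holds and $A(i,j)$ holds for all $i<j\le s$, then $T=O(G)$ along a subsequence.
\end{lemma}

\begin{proof}
Lemma \ref{newton} with $J=\{x_j\}$ and the arithmetic--geometric mean inequality give
\begin{equation}\label{hess}
0\le\partial_j^2p(x)\le C\sum_{\alpha\in\E,\ \alpha_j>0}x^{\alpha-2e_j}\qquad\forall x\in\R^n.
\end{equation}
Let $L_i$ be the segment from $z^{(i-1)}$ to $z^{(i)}$. By \eqref{hess}, $z_j\partial_j^2p=O(T)$ on every $L_i$. In particular, $H_j=O(T)$. Write
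\[
\partial_jp(z)=\partial_jp(0)+\sum_{i\le s}\Delta_{ij},\qquad\Delta_{ij}:=\partial_jp(z^{(i)})-\partial_jp(z^{(i-1)}).
\]
We have $\Delta_{ii}=H_i$. Since $(\partial_i\partial_jp)^2\le\partial_i^2p\,\partial_j^2p$, the Cauchy--Schwarz inequality gives
\[
\Delta_{ij}^2\le H_i\,z_i\max_{L_i}\partial_j^2p.
\]
If $j<i$, then $z_i=o(z_j)$, so $\Delta_{ij}=o(T)$. If $j>i$ and $A(i,j)$ holds, then $\Delta_{ij}=O(\sqrt{H_iT})$. Indeed, $H_i=0$ when $d_i\le1$. Otherwise, the terms of \eqref{hess} that do not vanish on $L_i$ are precisely those in $A(i,j)$. This proves (i).

For (ii), we may assume that $T\to\infty$ and that each $H_i/T$ converges. By $B$, some limit is positive. Let $j$ be the first index with a positive limit. The estimates above give $\Delta_{ij}=o(T)$ for all $i\ne j$. Thus $\partial_jp(z)=H_j+o(T)$, and $T=O(G)$.
\end{proof}

\begin{theorem}\label{ten}
Every convex polynomial of degree at most $10$ is balanced.
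\end{theorem}

\begin{proof}
We verify $B$ along a subsequence, and $A(i,j)$ for all $i,j$. Then \eqref{goal} follows from Lemma \ref{criterion}.

\medskip
\noindent\textbf{Step 1: the even monomials.} Write a member of $\E$ as a product of $N$ squares of variables, with repetitions allowed. Its \emph{type} is the list of the $N$ corresponding numbers $d_i$. These belong to $\{2,4,6,8,10\}$, and by \eqref{simplex} their reciprocals have sum at most $1/2$. Hence $N\le5$, and inspection of $N=1,\dots,5$ leaves four possibilities:

(a) every entry is at least $2N$;

(b) the type is $(6,10,10,10)$;

(c) $N=3$, one entry is $4$, and the other two are at least $8$;

(d) the type is $(6,8,10,10)$.

Case (d) does not occur. To see this, give the variables with $d_i=6,8,10$ the weights $12,9,8$, so that the monomial has weight $74$. Let $J$ consist of its two variables with $d_i=6$ and $d_i=8$, and consider a member of $\E_J$ in the variables of the monomial. If it contains the variable with $d_i=8$, it has degree at most $8$ and hence weight at most $72$. If it contains the variable with $d_i=6$ to the power $2$, $4$ or $6$, its remaining degree is at most $6$, $2$ or $0$, respectively. Its weight is again at most $72$. This contradicts Lemma \ref{newton}.

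In case (c), write the monomial as $x_a^2x_b^2x_c^2$ with $d_a=4$. We claim that
\begin{equation}\label{partners}
x_a^2x_b^4\in\E\quad\text{and}\quad x_a^2x_c^4\in\E.
\end{equation}
This is trivial if $b=c$. Otherwise take $J=\{x_b,x_c\}$. By \eqref{simplex}, each $\alpha\in\E_J$ has $\alpha_a\le2$, and $\alpha_a=2$ forces $\alpha_b+\alpha_c\le4$. So the convex combination in Lemma \ref{newton} can use only the two monomials in \eqref{partners}, and it must use both.

\medskip
\noindent\textbf{Step 2: the conditions $A(i,j)$.} Recall that $z_\ell\le T_0^{1/(d_\ell-1)}$ if $d_\ell\ge2$. Let $d_i\ge2$ and let $x_j^2x^\beta$ be as in $A(i,j)$. If $\beta=0$, then $z_iz^\beta\le T_0$. Otherwise, choose a variable $x_\ell$ of $x^\beta$ with the largest $d_\ell$. Since $\ell\le i$, we have $z_iz^\beta\le z_\ell z^\beta$.

In case (a), $z_\ell z^\beta$ has $2N-1$ factors, each at most $T_0^{1/(2N-1)}$, so it is at most $T_0$. In case (b), $d_\ell=10$ and $z_\ell z^\beta\le T_0^{2/5+5/9}\le T_0$. In case (c) with $j=a$, we have $z_\ell z^\beta\le T_0^{5/7}$. In case (c) with $j\ne a$, say $j=c$, we have $z_\ell z^\beta=z_a^2z_b^3\le T$ by \eqref{partners}. Thus $A(i,j)$ holds.

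\medskip
\noindent\textbf{Step 3: the condition $B$.} The same counts show that $z^{\alpha-e_j}\le T_0$ whenever $\alpha$ is in case (a) or (b) and $\alpha_j>0$. In case (c),
\[
z_az_b^2z_c^2\le T_0^{1/3+4/7}\le T_0,\qquad z_a^2z_bz_c\max\{z_b,z_c\}\le z_a^2\max\{z_b,z_c\}^3.
\]
If $T=O(T_0)$ along a subsequence, then $B$ follows from \eqref{T0}. Otherwise, by \eqref{partners}, we may assume that
\[
T_0=o(T),\qquad T=z_a^2z_b^3,\qquad x_a^2x_b^4\in\E,\qquad d_a=4,\qquad d_b\ge8,
\]
with fixed $a,b\le s$. Here $a<b$, since otherwise $T\le z_b^5\le T_0$. By \eqref{coef}, it suffices to prove that $T=O(|c_{b,4}|z_b^3)$.

Let $U$ be the span of the vectors $e_i$ with $d_i=4$, and let $\mu(\alpha)$ be the total degree of $x^\alpha$ in the corresponding variables. Consider $\alpha\in\E$ with $\alpha_b>0$. Either $\mu(\alpha)=0$ and $z^{\alpha-e_b}\le T_0$, or $\mu(\alpha)=2$ and $x^\alpha$ has degree at most $6$. By Lemma \ref{newton}, every monomial $x^\beta$ of $p$ with $\beta_b\ge2$ is a convex combination of such $\alpha$. So one of the following holds:
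\begin{equation}\label{dichotomy}
\mu(\beta)\le1\ \text{ and }\ z^{\beta-e_b}\le\sqrt{T_0T}=o(T);\qquad\quad\mu(\beta)=2\ \text{ and }\ \deg x^\beta\le6.
\end{equation}
Consequently, the terms of $p$ with $\beta_b=4$ and $\mu(\beta)=2$ add up to $x_b^4q(P_Ux)$ for a quadratic form $q$ on $U$, and
\[
c_{b,4}z_b^3=z_b^3\,q(P_Uz^{(b-1)})+o(T).
\]

The form $q$ is positive semidefinite. Indeed, for $w\in U$ the polynomial $(\theta,\tau)\mapsto\partial_b^2p(\theta w+\tau e_b)$ is nonnegative, and by \eqref{dichotomy} it has degree at most $2$ in $\theta$. Its coefficient of $\theta^2$ is therefore a nonnegative polynomial in $\tau$. That polynomial has degree at most $2$, and its coefficient of $\tau^2$ is $12q(w)$.

We have $q(e_a)>0$ because $x_a^2x_b^4$ occurs in $p$. Let $a'\le a$ be the first index with $d_{a'}=4$ and $q(e_{a'})>0$. The earlier basis vectors of $U$ lie in the kernel of $q$, so
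\[
q(P_Uz^{(b-1)})=(q(e_{a'})+o(1))\,z_{a'}^2.
\]
Since $z_{a'}\ge z_a$, we obtain $T=O(|c_{b,4}|z_b^3)$, as required.
\end{proof}

\begin{theorem}\label{few}
Every convex polynomial in at most two variables is balanced. So is every convex polynomial in three variables of degree at most $14$.
\end{theorem}

\begin{proof}
If $s=n$, then \eqref{goal} is trivial. So assume that $s<n\le3$.

The condition $A(1,j)$ holds, since $x_j^2x_1^\kappa\in\E$ and $d_1\ge2$ imply $\kappa+1\le d_1-1$. The condition $B$ holds as well. For pure powers it is \eqref{T0}. If $s=2$ and $x_1^bx_2^a\in\E$ with $a,b>0$, then $c_{2,a}$ is a polynomial in $z_1$ of degree at least $b$. Since $z_1\to\infty$, \eqref{coef} gives $z_1^{b-1}z_2^a\le z_1^bz_2^{a-1}=O(H_2)$.

By Lemma \ref{criterion}, $T=O(G)$ along a subsequence, and \eqref{goal} holds if $s=1$. This proves the first assertion.

Now let $n=3$ and $s=2$. Write $(v,u,y)$ for $(x_1,x_2,x_3)$ and $d_v,d_u,d_y$ for the corresponding degrees. In estimates, $v$ and $u$ stand for $z_1$ and $z_2$, so $u\le v$. It suffices to prove either $A(2,3)$ or directly that $\partial_yp(z)=O(T)$. For $A(2,3)$, we may assume $d_u\ge2$, and we need
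\begin{equation}\label{need}
u^{2a+1}v^{2b}=O(T)\qquad\text{whenever }y^2u^{2a}v^{2b}\in\E.
\end{equation}
If $b=0$, or if $2a+2b<d_v$, the left side is at most $T_0$. So let $b\ge1$ and $a+b\ge d_v/2$. By \eqref{simplex} and $d_y\le14$,
\begin{equation}\label{threesevenths}
a/d_u+b/d_v\le3/7.
\end{equation}
It follows that $a\ge1$, $b\le d_v/2-1$, $d_v<d_u$ and $d_v\le10$.

Suppose that $2b=d_v-2$, and take $J=\{u,y\}$. Every member of $\E_J$ has degree at most $2b$ in $v$, so the combination in Lemma \ref{newton} uses only members of degree exactly $2b$ in $v$. One of them contains $y$ and hence not $u$. Therefore
\begin{equation}\label{top}
u^cv^{2b}\in\E\quad\text{for some }c\ge2a+2.
\end{equation}
This gives $u^{2a+1}v^{2b}\le\max\{v^{2b},u^{c-1}v^{2b}\}\le T$.

There remain the cases $1\le b\le d_v/2-2$. The table lists the largest $a$ allowed by \eqref{threesevenths}.
\begin{center}
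\begin{tabular}{c|cccccc}
$(d_v,b)$ & $(6,1)$ & $(8,1)$ & $(8,2)$ & $(10,1)$ & $(10,2)$ & $(10,3)$\\ \hline
$d_u=8$ & $2^*$ & & & & &\\
$d_u=10$ & $2$ & $3^*$ & $1$ & & &\\
$d_u=12$ & $3^*$ & $3$ & $2^*$ & $3$ & $2$ & $1$\\
$d_u=14$ & $3$ & $4$ & $2$ & $4$ & $3$ & $1$
\end{tabular}
\end{center}
Unless $a$ equals a starred entry, we have $\frac{2a+1}{d_u-1}+\frac{2b}{d_v-1}\le1$, and so $u^{2a+1}v^{2b}\le T_0$. We treat the four starred entries separately. The lists of monomials below come from \eqref{simplex}.

\medskip
\noindent\textbf{Case 1:} $(d_u,d_v)=(8,6)$, with the monomial $y^2u^4v^2$. Take $J=\{y,v\}$ and give $y,u,v$ the weights $3,6,7$. A member of $\E_J$ either divides one of $y^{14}$, $y^{10}u^2$, $y^6u^4$, $y^2u^6$, or is a monomial in $u,v$ of degree at most $6$. Its weight is at most $42$. Our monomial has weight $44$, so it does not occur.

\medskip
\noindent\textbf{Case 2:} $(d_u,d_v)=(10,8)$, with the monomial $y^2u^6v^2$. Take $J=\{y,v\}$ and the weights $4,6,7$. A member of $\E_J$ either divides one of $y^{14}$, $y^{10}u^2$, $y^8u^4$, $y^4u^6$, $y^2u^8$, or is a monomial in $u,v$ of degree at most $8$. Its weight is at most $56$. Our monomial has weight $58$, so it does not occur.

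\medskip
\noindent\textbf{Case 3:} $(d_u,d_v)=(12,8)$, with the monomial $y^2u^4v^4$. If $u^6v^4\in\E$, then \eqref{need} holds. Otherwise take $J=\{y,u\}$ and the weights $5,6,10$. A member of $\E_J$ divides one of
\[
y^{14},\quad y^{10}v^2,\quad y^6v^4,\quad y^2v^6,\quad u^{12},\quad u^8v^2,\quad u^4v^4,\quad u^2v^6.
\]
Its weight is at most $72$. Our monomial has weight $74$, so it does not occur.

\medskip
\noindent\textbf{Case 4:} $(d_u,d_v)=(12,6)$. Here we show directly that $\partial_yp(z)=O(T)$, by proving $u^av^b\le T$ for each monomial $yu^av^b$ of $p$. By \eqref{simplex}, $a+2b\le11$. If $a+2b\le10$, then $a/11+b/5\le1$, which suffices. So let $a=11-2b$. Lemma \ref{newton} with $J=\{u,y\}$ excludes $b=5$. Thus $b\le4$ and $a\ge3$.

If $u^4v^4\in\E$, then $u^av^b$ is a weighted geometric mean of $u^{11}\le T$ and $u^3v^4\le T$, and we are done. So assume that $u^4v^4\notin\E$. By \eqref{top} and \eqref{simplex}, also $y^2u^2v^4\notin\E$.

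Give $y,u,v$ the weights $1,1,2$. By \eqref{simplex}, a member of $\E$ that contains $u$ has weight less than $14$, hence at most $12$. Our monomial has weight $12$. By Lemma \ref{newton} with $J=\{u\}$, it is a convex combination of members of weight $12$ that contain $u$. These have degree at most $2$ in $v$, so $b\le2$.

If $u^8v^2\in\E$, we conclude from $u^{11}\le T$ and $u^7v^2\le T$. If not, each of these members has degree in $v$ at most its degree in $y$, so $b\le1$. The case $b=0$ is clear. If $b=1$, Lemma \ref{newton} with $J=\{y,v\}$ expresses $yu^9v$ through monomials $y^2u^c$ with $c\le10$ and monomials $v^2u^c$ with $c\le6$, each family having total coefficient $1/2$. This gives $9\le8$, a contradiction.
\end{proof}

To show that these results are sharp, we need a way to build convex polynomials. For a polynomial $p$ and a finite set $E$ of nonconstant even monomials, put
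\[
Q_p(x,\xi):=\sum_{i,j}x_ix_j\,\partial_i\partial_jp(x)\,\xi_i\xi_j,\qquad M_i(x):=\sum_{\alpha\in E,\ \alpha_i>0}x^\alpha.
\]
If $Q_p\ge0$, then $p$ is convex. Call $E$ \emph{admissible} if some linear combination $p$ of its members with positive coefficients satisfies $Q_p\ge c\sum_iM_i\xi_i^2$ for some $c>0$. A set of even powers of single variables is admissible.

\begin{lemma}\label{build}
Let $E$ be admissible, with $p$ as above.

{\rm(i)} Let $x^\beta$ be a nonconstant even monomial. Suppose that, for any two distinct variables $x_i,x_j$ of $x^\beta$, it is a convex combination of members of $E$ each of which contains $x_i$ or $x_j$. Then $E\cup\{x^\beta\}$ is admissible.

{\rm(ii)} Suppose that $x^{2\beta}\le M_iM_j$ on $\R^n$ whenever $\partial_i\partial_jx^\beta\not\equiv0$. Then $p+\varepsilon x^\beta$ is convex for small $\varepsilon>0$.
\end{lemma}

\begin{proof}
We have $Q_{x^\beta}=x^\beta R(\xi)$, where
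\[
R(\xi):=\sum_i\beta_i(\beta_i-1)\xi_i^2+\sum_{i\ne j}\beta_i\beta_j\xi_i\xi_j.
\]

(i) Let $I:=\{i:\beta_i>0\}$. Given $x$, choose $i_0\in I$ with the smallest $M_{i_0}(x)$. For the other $i\in I$, the hypothesis gives $x^\beta\le M_i+M_{i_0}\le2M_i$. Since the coefficient of $\xi_{i_0}^2$ in $R$ is at least $2$, there is a constant $C$, depending only on $\beta$, with
\[
R(\xi)\ge\sum_{i\in I}\xi_i^2-C\sum_{i\in I\setminus\{i_0\}}\xi_i^2.
\]
Hence $Q_{p+\varepsilon x^\beta}\ge(c-2\varepsilon C)\sum_iM_i\xi_i^2+\varepsilon x^\beta\sum_{i\in I}\xi_i^2$. Take $\varepsilon>0$ small.

(ii) The hypothesis gives $|Q_{x^\beta}|\le C\sum_iM_i\xi_i^2$.
\end{proof}

The first example is new. Like Shironin's, it adds a monomial that is linear in one variable and is the geometric mean of two even monomials. The degree is lowered by using two variables of degree $6$ that grow at different rates.

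\begin{example}[degree $12$, five variables]\label{twelve}
Start with $y^{12},u^{12},v^6,w^6$. By Lemma \ref{build}(i), we may add
\[
y^4v^4,\qquad y^2u^{10},\qquad u^8w^2,\qquad v^4w^2,
\]
since each is a convex combination of two of the pure powers. We may then add
\begin{align*}
m_1&:=y^2u^6v^2=(y^4v^4)^{1/2}(u^{12})^{1/2}=(v^6)^{1/3}(y^2u^{10})^{3/5}(y^{12})^{1/15},\\
m_2&:=u^4v^2w^2=(u^8w^2)^{1/2}(v^4w^2)^{1/2}.
\end{align*}
The first expression for $m_1$ serves the pairs $\{y,u\}$ and $\{u,v\}$, and the second serves $\{y,v\}$. The expression for $m_2$ serves all three of its pairs.

Finally, $(yu^5v^2w)^2=m_1m_2$, with $m_1\le M_y,M_u,M_v$ and $m_2\le M_u,M_v,M_w$. The monomial $yu^5v^2w$ is linear in $y$ and in $w$, so Lemma \ref{build}(ii) applies. We obtain a convex polynomial $p$ of degree $12$ whose terms are positive multiples of
\[
y^{12},\ u^{12},\ v^6,\ w^6,\ y^4v^4,\ y^2u^{10},\ u^8w^2,\ v^4w^2,\ y^2u^6v^2,\ u^4v^2w^2,\ yu^5v^2w.
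\]
Let $\varepsilon$ be the coefficient of the last term. Write $\zeta=(u,v,w)$ and consider the system
\begin{equation}\label{counter}
-y\le0,\qquad p(y,\zeta)-\eta\le0
\end{equation}
in $(y,\zeta,\eta)\in\R^5$. It satisfies the Slater condition. At $\zeta_t:=(t^5,t^{11},t^9)$, as $t\to\infty$,
\[
\nabla_\zeta p(0,\zeta_t)=O(t^{55}),\qquad\partial_yp(0,\zeta_t)=\varepsilon t^{56}.
\]
By convexity, and since $y\,\partial_yp(0,\zeta_t)\ge0$ on $S$, the set $S$ lies in the half-space
\[
\eta\ge p(0,\zeta_t)+\langle\nabla_\zeta p(0,\zeta_t),\zeta-\zeta_t\rangle.
\]
The point $x_t:=(-t^{-1/2},\zeta_t,p(-t^{-1/2},\zeta_t))$ violates this inequality by $\varepsilon t^{111/2}-O(t^{51})$. Hence there is $c>0$ such that, for large $t$,
\begin{equation}\label{escape}
r(x_t)=t^{-1/2},\qquad\dist(x_t,S)\ge c\,t^{1/2}.
\end{equation}
\end{example}

\begin{example}[Shironin; degree $16$, four variables]\label{sixteen}
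We verify this known example, with unspecified positive coefficients, in the same way. Start with $y^2,y^{16},u^2,u^8,v^2,v^6$, and add $u^2v^4$, $y^4v^4$ and $y^4u^6$. Then add
\[
y^2u^4v^2=(y^4v^4)^{1/2}(u^8)^{1/2}=(y^4u^6)^{1/2}(u^2v^4)^{1/2}.
\]
Since $(yu^3v^3)^2=(y^2u^4v^2)(u^2v^4)$, Lemma \ref{build}(ii) lets us add $\varepsilon yu^3v^3$. For $\zeta=(u,v)$ and $\zeta_t=(t^5,t^7)$, we have $\nabla_\zeta p(0,\zeta_t)=O(t^{35})$ and $\partial_yp(0,\zeta_t)=\varepsilon t^{36}$. The violation at $x_t$ is now $\varepsilon t^{71/2}-O(t^{33})$. So the system \eqref{counter}, this time in $\R^4$, again satisfies \eqref{escape}.
\end{example}

We can now state the classification. A convex polynomial that is not affine has even degree, so only even $d$ need be considered.

\begin{theorem}\label{main}
Let $n\ge1$ and let $d\ge2$ be even. Consider all feasible finite systems \eqref{sys} of convex polynomial inequalities of degree at most $d$ in $n$ variables. The following statements are equivalent:

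{\rm(i)} $d\le10$, or $n\le3$, or $n=4$ and $d\le14$;

{\rm(ii)} each such system has a global error bound if and only if it satisfies {\rm ACQ(}$S${\rm)};

{\rm(iii)} each such system that satisfies the Slater condition has a global error bound;

{\rm(iv)} each such system has a global H\"older error bound;

{\rm(v)} for each such system with $m=2$ that satisfies the Slater condition, $r(x^k)\to0$ implies $\dist(x^k,S)\to0$.

\noindent When {\rm(i)} holds, all conclusions of Theorem \ref{systems} hold for every such system.
\end{theorem}

\begin{proof}
Assume (i). We check the hypothesis of Theorem \ref{systems}. If $d\le10$, it holds by Theorem \ref{ten}. In the other cases, we may assume that $S$ is unbounded, so that $S$ contains a half-line. Each $f_i$ is bounded above on this half-line and is therefore affine on the line containing it. By Corollary \ref{weights}, in suitable coordinates each $f_i$ is a linear function plus a convex polynomial in $n-1$ variables. It is balanced by Theorem \ref{few} and Corollary \ref{closure}. Thus Theorem \ref{systems} applies, and it gives (ii) and (iv).

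Since the Slater condition implies ACQ($S$), (ii) implies (iii). Each of (iii) and (iv) implies (v).

If (i) fails, then either $n\ge5$ and $d\ge12$, or $n=4$ and $d\ge16$. In the first case, Example \ref{twelve}, with unused variables added if necessary, violates (v). In the second case, Example \ref{sixteen} does.
\end{proof}

By the reduction in Section 1, Theorem \ref{main} holds equally for the inclusions \eqref{incl} with a polyhedral cone and a polynomial map. Both counterexamples are inclusions with $K=\R^2_+$. We end with a consequence for optimization.

\begin{corollary}
Let $f_0,\dots,f_m$ be convex polynomials of degree at most $d$ in $n$ variables, with $(n,d)$ as in Theorem \ref{main}{\rm(i)}. Suppose that $f_0$ attains its minimum $f^*$ over $S$, and let $S^*$ be the set of minimizers. Then there are $C$ and $\gamma\in(0,1]$ such that
\[
\dist(x,S^*)\le C\big(\rho(x)+\rho(x)^\gamma\big)\quad\forall x\in\R^n,\qquad\rho(x):=\max\{r(x),f_0(x)-f^*\}.
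\]
For every other pair $(n,d)$ with $d$ even, some strictly feasible convex polynomial program with $S^*\ne\emptyset$ has a feasible minimizing sequence whose distance to $S^*$ tends to infinity.
\end{corollary}

\begin{proof}
For the first assertion, add the inequality $f_0-f^*\le0$ and apply Theorem \ref{main}(iv). For the second, minimize $y^2$ subject to $p(y,\zeta)\le\eta$, with $p$ from Example \ref{twelve} or \ref{sixteen}. The points $x_t$ are feasible and their objective values tend to the minimum $0$. All minimizers satisfy \eqref{counter}, so \eqref{escape} applies.
\end{proof}

\section{Conclusions}

The global error bound theorems for convex quadratic systems hold without change up to degree $10$ in every dimension, up to degree $14$ in dimension four, and in all degrees in dimension at most three. None of these limits can be raised. The only obstruction is a single constraint whose derivative across an affine subspace outgrows its derivatives along that subspace. When no constraint behaves in this way, no further obstruction arises from combining them.

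Our proofs argue by contradiction and give no explicit value for the error bound constant. Finding such a value remains open, as does the extension to polynomial inclusions over nonpolyhedral cones, where a condition on the affine part of the map is also needed \cite[Section 5]{HHTT}.

\end{document}
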